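\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{The threshold for sub-quadratic reconstruction of
Cavender--Farris phylogenies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the branch lengths for which phylogenies can be reconstructed in
sub-quadratic time. We work in the Cavender--Farris model, in the worst case
over binary trees on $n$ taxa with edge lengths in a fixed interval $[f,g]$,
$f>0$. Sub-quadratic time was known to be possible below the phase transition
at $\lambda=1$, where $\lambda=4g/\ln 2$. For every $\lambda>1$, we prove that
any reconstruction algorithm must read $\Omega(n^{2\lambda-1})$ bits. This holds
for sequences of any length, even if each bit is an arbitrary, adaptively chosen
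hash of one whole sequence. We also give an algorithm that runs in
$\Ot(n^{2\lambda-1})+O(n^{2-\delta})$ time, for some $\delta=\delta(f,g)>0$. It
makes one pass over $\Ot(n^{2\lambda-2})$ alignment columns and uses $\Ot(n)$
memory. Consequently, time $n^{2-\Omega(1)}$ is achievable, given enough sites,
if and only if the upper bound on the mutation probability of an edge is below
$(1-2^{-3/4})/2\approx0.2027$. At and above this threshold, our algorithm is
optimal up to logarithmic factors in time and sequence length, and needs little
more memory than the tree itself.
\end{abstract}

\section{Introduction}

Sequence databases now hold so many taxa that comparing all pairs of them is
often too expensive. It is therefore natural to ask when the correct tree can be
found in less than quadratic time. Brown and Truszkowski~\cite{BT} used
locality-sensitive hashing to achieve this in the Cavender--Farris model,
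provided that mutation probabilities on edges are bounded below
$1/2-\sqrt{1/8}\approx0.146$. Their exponent tends to $2$ at this bound, which
is also the point where ancestral states cease to be recoverable. Their work
leaves open whether sub-quadratic reconstruction ends there, and whether better
hashing could extend it to all branch lengths.

We show that it extends to $(1-2^{-3/4})/2\approx0.2027$ and no further. Suppose
that edge lengths lie between positive constants $f$ and $g$, and that
$\lambda=4g/\ln2>1$. We prove that an algorithm that succeeds on all such trees
must read $\Omega(n^{2\lambda-1})$ bits. The bound is unconditional. It allows
unlimited sequence length and free preprocessing of each individual sequence, so
it applies to every scheme that hashes the taxa separately. We complement it
with an algorithm that takes $\Ot(n^{2\lambda-1})+O(n^{2-\delta})$ time, where
$\delta>0$ depends on $f$ and $g$. The threshold for sub-quadratic time is thus
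$\lambda=3/2$, and for all $\lambda\ge3/2$ the time complexity is
$n^{2\lambda-1}$ up to logarithmic factors. The algorithm reads the alignment
once, column by column, in $\Ot(n)$ memory. Unlike that of~\cite{BT}, it does
not need discretized edge lengths.

The results rest on three observations. First, a node whose state is hard to
estimate has many leaves below it. Such nodes are rare, so we can afford to
compare them with all other nodes, and fast matrix multiplication handles the
remaining pairs. Second, if partial trees may contain a few long edges, a
constant fraction of them can be joined at once. This leaves $O(\log n)$ rounds,
each of which can use fresh sites. Third, hashing sequences separately preserves
the Markov property at a site, once we condition on the ancestral states at all
other sites. We deduce that a bit computed from taxon $x$ contributes only
$O(\sum_y\rho(x,y)^2)$ to the evidence for an edge, where $\rho$ denotes
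correlation and $y$ ranges over the taxa across that edge.

\section{Related work}

We draw on phylogenetic algorithms with proven guarantees, and on work about the
cost of detecting correlations.

\subsection{Phylogenetic algorithms with guarantees}

Erd\H{o}s {\em et al.}~\cite{ESSW} showed that sequences of polynomial length
suffice for any fixed $f$ and $g$, and Cs\H{u}r\"os~\cite{Csuros} reduced the
time to $O(n^2)$ once distances are available. King {\em et al.}~\cite{KZZ} gave
a slightly sub-quadratic algorithm and a nearly quadratic lower bound, in an
oracle model where only short distances are informative. See Devroye {\em et
al.}~\cite{DLZ} for recent work on distance queries. Lower bounds in such models
do not constrain algorithms that read the sequences.

Mossel~\cite{Mossel} and Daskalakis {\em et al.}~\cite{DMR} established that the
required sequence length changes from logarithmic to polynomial at $\lambda=1$.
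A lower bound on sequence length forces an algorithm to touch many columns, but
not to read them in full, and it does not rule out short hashes of long
sequences. Our lower bound addresses both points.

Like Mihaescu {\em et al.}~\cite{MHR} and Brown and Truszkowski~\cite{BT}, we
grow disjoint subtrees while limiting their long edges. We estimate ancestral
states by weighted sums of leaves, following Evans {\em et al.}~\cite{EKPS} and
Roch~\cite{Roch}; exponential moment bounds for these sums appear
in~\cite{PR,Roch}. Our joining schedule adapts the rake and compress operations
of Miller and Reif~\cite{MR}.

\subsection{Fast heuristics and correlation search}

FastTree~\cite{FastTree} and QTree~\cite{QTree} avoid computing most pairwise
distances, while Mash~\cite{Mash} replaces each genome by a short sketch. Our
lower bound limits how far either kind of saving can go when branches are long.

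Valiant~\cite{Valiant} found correlated pairs in sub-quadratic time by adding
vectors in groups and multiplying the resulting matrices; see also Karppa {\em
et al.}~\cite{KKK}. We use a simple form of his idea. Dagan and Shamir~\cite{DS}
showed that limited memory can greatly increase the number of samples needed to
find a correlated pair. For our problem, near-linear memory turns out to cost at
most logarithmic factors.

The closest antecedent of our lower bound is the two-party bound of Hadar {\em
et al.}~\cite{HLPS} for estimating a correlation, which builds on Liu {\em et
al.}~\cite{LCV}. Our proof begins with their reduction to a single coordinate.
Conditioning on hidden variables to make many parties independent is in the
spirit of Braverman {\em et al.}~\cite{BGMNW}. Treating the two sides of an edge
as just two parties would lose a factor of $n$, which we recover by following
information along individual paths of the tree.

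\section{Preliminaries}

\subsection{Phylogenetic trees}

The unknown phylogeny $T$ is an unrooted tree with $n$ labelled leaves, the
taxa, and with internal vertices of degree $3$. Edge lengths satisfy
$f\le\ell(e)\le g$ for known constants $0<f\le g$, and $d$ is the path metric.
To reconstruct $T$ is to output its leaf-labelled topology.

A Cavender--Farris site assigns a state $\sigma_v\in\{\pm1\}$ to each vertex.
One vertex gets a uniform state, and the state changes across each edge $e$
independently with probability $(1-e^{-2\ell(e)})/2$. Thus
\[
\E[\sigma_u\sigma_v]=\rho(u,v):=e^{-2d(u,v)}.
\]
The input consists of the leaf states at $k$ independent sites. We put
$\lambda=4g/\ln2$, so that $\rho^2=2^{-\lambda}$ across an edge of length $g$.

Throughout, $n$ is sufficiently large, implied constants may depend on $f$ and
$g$, and $\Ot$ hides powers of $\log n$. Time is measured on a machine with
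words of $O(\log n)$ bits. Since $f>0$, a ball of constant radius in $T$
contains $O(1)$ vertices.

\subsection{Hash queries}

A {\it hash query} names a taxon and a Boolean function of its $k$ states, and
returns the value of that function. The function is arbitrary, and queries may
depend on earlier answers and on random coins. Reading a character costs one
query, and computing a $b$-bit hash or sketch of a sequence costs $b$ queries.
In particular, an algorithm that runs in time $t$ on the alignment can be
simulated with $O(t\log n)$ queries.

\subsection{Estimating correlations}

A random variable $P$ has {\it variance proxy} $V$ if
$\E e^{zP}\le e^{Vz^2/2}$ for all real $z$. By H\"older's inequality, a sum of
$t$ such variables has proxy $t^2V$. The following is Bernstein's inequality for
products of sub-Gaussian variables~\cite[Sections 2.7--2.8]{Vershynin}.

\begin{theorem}\label{bernstein}
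Let $P,P'$ be possibly dependent variables with proxies $V,V'\ge1$, and let
$0<\zeta\le1$. For an absolute constant $c$, the average of at least
$cVV'\zeta^{-2}\log n$ independent copies of $PP'$ is within $\zeta$ of
$\E[PP']$ with probability at least $1-n^{-5}$.
\end{theorem}

\subsection{Contraction of information}

We write $I$ for mutual information and $D$ for relative entropy, both in nats.
An edge contracts information even when the states at its ends are reweighted.
This is due to Liu {\em et al.}~\cite{LCV}, and is Lemma~1 of~\cite{HLPS}.

\begin{theorem}\label{contraction}
Let $(\alpha,\beta)\in\{\pm1\}^2$ have a distribution proportional to
$F(\alpha)G(\beta)(1+\theta\alpha\beta)$, where $F,G\ge0$ and $|\theta|\le1$. If
$M$ and $\beta$ are independent given $\alpha$, then
$I(M;\beta)\le\theta^2I(M;\alpha)$.
\end{theorem}

\section{The algorithm}

In this section $\lambda>1$. The algorithm partitions the taxa into {\it
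clusters}, initially singletons, and joins clusters in rounds. The {\it span}
$[C]$ of a cluster $C$ is the smallest subtree of $T$ containing it. Suppressing
the degree-two vertices of $[C]$ gives a weighted tree $T_C$, whose vertices we
call {\it nodes}. There are at most $2n$ nodes in total. Set
\[
H=\lceil\log_2n\rceil+1,\qquad \eps=1/(4H),\qquad \zeta=1/H^2.
\]
The following invariants hold at the start of each round.
\begin{enumerate}
\item The spans of distinct clusters are vertex-disjoint.
\item The topology of each $T_C$ is known, and so are its edge lengths, to
within $\eps$.
\item Each cluster satisfies
$\sum_{e\in T_C}\max\{0,\ell(e)-g-2\eps\}\le4g$.
\end{enumerate}
By Invariant 3, edges of $T_C$ have length at most $6g$. Moreover, a path of
$j\le H$ edges in $T_C$ has length at most $jg+4g+1/2$, so its ends $a,u$
satisfy
\begin{equation}\label{path}
\rho(a,u)^{-2}=O(2^{\lambda j}).
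\end{equation}

\begin{algorithm}
\caption{Reconstruct$(f,g)$}
\begin{algorithmic}
\STATE Make each taxon a cluster.
\WHILE{there are at least two clusters}
\STATE \emph{BuildProbes}: form two estimators of the state at each node.
\STATE \emph{FindClosePairs}: list nearby nodes and estimate their distances.
\STATE \emph{FindBridges}: locate short, unobstructed paths between clusters.
\STATE \emph{JoinClusters}: join clusters along a well-separated set of these
paths.
\ENDWHILE
\RETURN the tree of the remaining cluster.
\end{algorithmic}
\end{algorithm}

Whenever we estimate expectations, we use sites that played no part in choosing
the variables concerned. Theorem~\ref{bernstein} therefore applies conditionally
on the past.

\subsection{Ancestral estimates}

Root each $T_C$ at an arbitrary leaf. Every node $a$ receives two {\it probes},
which are variables of the form
\begin{equation}\label{probe}
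P=\sum_{x\in L}\pi_x\frac{\sigma_x}{\rho(a,x)},\qquad \pi_x>0,
\end{equation}
where $L$ is a set of taxa. The {\it mass} of $P$ is $\mu(P)=\sum_x\pi_x$. If
$a$ is a taxon, both probes equal $\sigma_a$, and we say they have depth $0$.

An internal node $a$ gets one probe for each of its two downward branches. Give
weight $2^{1-j}$ to a leaf of the branch that is $j$ edges below $a$. These
weights sum to $1$, and leaves with $j>H$ contribute at most $n2^{-H}\le1/2$.
Hence, for some {\it depth} $1\le h\le H$, the set $L$ of leaves of the branch
that are exactly $h$ edges below $a$ satisfies
\[
|L|\ge 2^h/(4H).
\]
We take $P=|L|^{-1}\sum_{x\in L}\sigma_x/\tilde\rho(a,x)$, where $\tilde\rho$ is
computed from the estimated edge lengths. By Invariant 2, $\tilde\rho(a,x)$ is
within a factor of $2$ of $\rho(a,x)$. So $P$ has the form~\eqref{probe}, with
$1/(2|L|)\le\pi_x\le2/|L|$.

The {\it level} of a node is the larger of the depths of its two probes.

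\begin{lemma}\label{levels}
There are at most $4Hn/2^h$ nodes of level $h$, and their probes have variance
proxy $O(H2^{(\lambda-1)h})$. All probes can be constructed, stored, and
evaluated at one site in $\Ot(n)$ time and memory.
\end{lemma}

\begin{proof}
A leaf has at most one ancestor $h$ edges above it, so distinct probes of depth
$h$ use disjoint sets of leaves. This gives the count. It also gives the cost,
since it is enough to walk $H$ steps up from each leaf.

For a node $u$ of the branch, let $u^-$ be its parent, and let $\pi(u)$ be the
sum of $\pi_x$ over leaves at or below $u$. Telescoping along paths gives
\[
P=\mu(P)\sigma_a+
\sum_{u\ne a}\frac{\pi(u)}{\rho(a,u)}
\bigl(\sigma_u-\rho(u^-,u)\sigma_{u^-}\bigr).
\]
When states are revealed from the top down, these terms are martingale
differences. The term of $u$ ranges over an interval of length
$2\pi(u)/\rho(a,u)$, so Hoeffding's lemma gives the proxy
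$\mu(P)^2+\sum_u\pi(u)^2\rho(a,u)^{-2}$. For nodes $j$ edges below $a$ we have
$\pi(u)\le2\cdot2^{h-j}/|L|\le8H2^{-j}$ and $\sum_u\pi(u)\le2$.
By~\eqref{path}, they contribute $O(H2^{(\lambda-1)j})$. Summing over $j\le h$
completes the proof. \qed
\end{proof}

The masses lie in $[1/2,2]$, but they are not yet known. To keep errors from
accumulating between rounds, \emph{BuildProbes} ends by calibrating them. Let
$P_1,P_2$ be the probes of an internal node $a$ with parent $p$. Let $P_3$ be
the probe of $p$ on its other branch, or $\sigma_p$ if $p$ is the root. Then
$\E[P_1P_2]=\mu(P_1)\mu(P_2)$, and
$\E[P_iP_3]=\mu(P_i)\mu(P_3)\rho(a,p)$ for $i=1,2$. All three expectations lie
between positive constants, and
\[
\mu(P_1)^2=\frac{\E[P_1P_2]\,\E[P_1P_3]}{\E[P_2P_3]},
\]
with a symmetric formula for $P_2$. We estimate these expectations to within
$\zeta$, for all nodes at once, using $O(n)$ running sums and
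$\Ot(n^{2\lambda-2})$ sites. We then divide each probe by its estimated mass.
From now on, all masses are $1\pm O(\zeta)$, and Lemma~\ref{levels} still holds.

\begin{lemma}\label{minimum}
For distinct nodes $a,b$, the minimum of $\E[PP']$ over the probes $P$ of $a$
and $P'$ of $b$ is $(1\pm O(\zeta))\rho(a,b)$.
\end{lemma}

\begin{proof}
The triangle inequality gives $\rho(x,y)\ge\rho(x,a)\rho(a,b)\rho(b,y)$, so
$\E[PP']\ge\mu(P)\mu(P')\rho(a,b)$. Each of $a$ and $b$ has a probe that is
either its own state or lies on a branch pointing away from the other node. For
this pair of probes, every term holds with equality. \qed
\end{proof}

\subsection{Finding close pairs}

Let $\rho_0=e^{-40g}$, the correlation at distance $20g$. To {\it test} a pair
of nodes, we estimate the four expectations in Lemma~\ref{minimum} to within
$\zeta$, and list the pair if the smallest estimate is at least $\rho_0/2$. A
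tested pair within distance $20g$ is then listed. Conversely, a listed pair has
$\rho\ge\rho_0/3$, and we know its distance to within $O(\zeta)$. In particular,
each node belongs to $O(1)$ listed pairs.

\begin{lemma}\label{search}
For some $\delta=\delta(f,g)>0$, there is a procedure that, with probability
$1-O(n^{-3})$, tests all pairs of nodes within distance $20g$ and performs every
test accurately. It uses one pass over $\Ot(n^{2\lambda-2})$ sites, $\Ot(n)$
memory, and $\Ot(n^{2\lambda-1}+n^{2-2\delta})$ time.
\end{lemma}

\begin{proof}
Reading a site and evaluating all probes takes $\Ot(n)$ time, which accounts for
the first term of the time bound. There are $O(H^2)$ pairs of levels $h\le h'$.
Fix one, and put
\[
u=2^h,\qquad v=2^{h'}\le4n,\qquad s_0=(uv)^{\lambda-1}.
\]
By Lemma~\ref{levels}, the two levels have $\Ot(n/u)$ and $\Ot(n/v)$ nodes, and
a test between them needs $\Ot(s_0)$ sites.

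\smallskip\noindent{\it Case 1: $\lambda\ge3/2$.}
Test all pairs, in batches of $n$, keeping four running sums per pair and using
new sites for each batch. This takes $\Ot(n)$ memory and $\Ot(n)$ time per site.
The number of sites is
\[
\Ot\Bigl(\bigl(1+\tfrac{n}{uv}\bigr)(uv)^{\lambda-1}\Bigr)
=\Ot(n^{2\lambda-2}+n+n^{2\lambda-3})=\Ot(n^{2\lambda-2}).
\]

\smallskip
For $1<\lambda<3/2$, we set $\gamma=\min\{1/34,\ f/17,\ (\lambda-1)/14\}$ and
distinguish two further cases.

\smallskip\noindent{\it Case 2: $\lambda<3/2$ and $v>n^\gamma$.}
Here $s_0\le v\le4n$. Split each of the two levels into blocks of at most
$\lceil n/s_0\rceil$ nodes. For each pair of blocks, read $\Ot(s_0)$ new sites,
store the probe values of the two blocks, and test all pairs between them. The
memory is $\Ot(n)$. The two levels have $\Ot(1+s_0/u)$ and $\Ot(1)$ blocks, so
the number of sites is
\[
\Ot(s_0+s_0^2/u)=\Ot(s_0+u^{2\lambda-3}v^{2\lambda-2})=\Ot(n^{2\lambda-2}).
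\]
The tests take $\Ot(n^2(uv)^{\lambda-2})=\Ot(n^{2-\gamma/2})$ time.

\smallskip\noindent{\it Case 3: $\lambda<3/2$ and $v\le n^\gamma$.}
We treat all nodes with $2^h\le n^\gamma$ together. Choose one probe $P_a$ of
each such node $a$; it has proxy $\Ot(n^{\gamma/2})$. Partition the nodes into
$O(n/t)$ groups of at most $t=\lceil n^{2\gamma}\rceil$ nodes, and put
$S_G=\sum_{a\in G}P_a$ for each group $G$. Some number $s$ of sites, with
$n^{9\gamma}\le s=\Ot(n^{9\gamma})$, suffices both to estimate
$\E[S_GS_{G'}]$ to within $\zeta$ and to test any pair of these nodes. We {\it
flag} $(G,G')$, allowing $G=G'$, if its estimate is at least $\rho_0/2$. We test
only the pairs of nodes in flagged pairs of groups.

Every $\E[P_aP_b]$ is nonnegative. By Lemma~\ref{minimum}, the groups of any two
nodes within distance $20g$ are therefore flagged. To count the flags, note that
$\rho(x,y)\le\rho(a,b)/(\rho(a,x)\rho(b,y))$. With~\eqref{path}
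and~\eqref{probe}, this gives
\[
\E[P_aP_b]=O(n^{3\gamma})\,\rho(a,b).
\]
Only $O(\sqrt n)$ vertices of $T$ are within $\frac12\log_2n$ edges of $a$, and
every other vertex $b$ has $\rho(a,b)\le n^{-f}$. Thus
$\sum_{a,b}\rho(a,b)=O(n^{2-17\gamma})$. A flagged pair has
$\E[S_GS_{G'}]\ge\rho_0/3$, so there are $O(n^{2-14\gamma})$ flags. Each costs
$\Ot(t^2s)$ time in tests, for a total of $\Ot(n^{2-\gamma})$.

It remains to compute the estimates for all pairs of groups. Arrange the groups
into $O(s)$ blocks of at most $\lceil n/(st)\rceil$ groups. For each pair of
blocks, read $s$ new sites and store the $O(n)$ probe values of their nodes.
This uses $O(s^3)=\Ot(n^{27\gamma})=\Ot(n^{2\lambda-2})$ sites. Up to scaling,
the estimates are the entries of a matrix product with inner dimension $s$.
Since $n/(st)\ge s$, these products split into $O(n^2/(st)^2)$ products of
$s\times s$ matrices in all. We compute them one at a time, handling their flags
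immediately. Each takes $O(s^{2.4})=O(n)$ arithmetic operations~\cite{CW}. The
memory is thus $\Ot(n)$, and the time is
\[
\Ot(n^2s^{0.4}/t^2)=\Ot(n^{2-0.4\gamma}).
\]
We may take $\delta=\gamma/5$. In all cases we rely on $O(n^2)$ estimates, so
Theorem~\ref{bernstein} gives the probability bound. \qed
\end{proof}

\subsection{Locating bridges}

The {\it bridge} between clusters $C$ and $C'$ is the shortest path between
their spans, and $d(C,C')$ is its length. It is {\it obstructed} if it meets a
third span. If $|C|\ge2$, then since $T$ is binary, the bridge ends in the
interior of an edge of $T_C$, its {\it host edge}. For a singleton $\{a\}$, we
regard $aa$ as a host edge of length zero. The tree $T_{C\cup C'}$ is obtained
by subdividing the nontrivial host edges and adding the bridge.

\begin{lemma}\label{bridges}
From the listed pairs we can compute, in $\Ot(n)$ time, a set of $O(n)$
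candidate bridges that contains every unobstructed bridge of length at most
$3g$. Every candidate is unobstructed and has length at most $4g$. Its host
edges are identified correctly, and the lengths of the edges it creates are
known to within $O(\zeta)$.
\end{lemma}

\begin{proof}
Edges $ab$ of $T_C$ and $a'b'$ of $T_{C'}$ are disjoint paths in $T$. The
distance between these paths, and the distance from $a$ to the point where they
connect, are respectively
\[
\tfrac12\bigl(d(a,a')+d(b,b')-d(a,b)-d(a',b')\bigr),\qquad
\tfrac12\bigl(d(a,b)+d(a,a')-d(b,a')\bigr).
\]
Estimate both quantities for the $O(n)$ pairs of edges whose four cross pairs
are listed. Let $\tilde d(C,C')$ be the smallest estimated distance between an
edge of $T_C$ and an edge of $T_{C'}$, or $\infty$ if there is none.

We always have $\tilde d(C,C')\ge d(C,C')-O(\zeta)$. If $d(C,C')\le4g$, the
endpoints of the host edges are within $16g$ of each other, so the host edges
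are among the pairs considered. Every other pair of edges is farther apart by at
least $f$. In this case, then, the minimum identifies the host edges and is
accurate to $O(\zeta)$. We keep the pairs with $\tilde d(C,C')\le3g+\eps$.

If $[C'']$ meets the bridge, then $d(C,C'')+d(C'',C')\le d(C,C')$. Otherwise,
$[C'']$ is at distance at least $f$ from the subtree formed by $[C]$, $[C']$ and
the bridge, and the same sum is at least $d(C,C')+2f$. Hence $C''$ obstructs a
kept bridge exactly when
\[
\tilde d(C,C'')+\tilde d(C'',C')\le\tilde d(C,C')+f.
\]
An obstructing cluster has a node within $16g$ of a host endpoint, so only
$O(1)$ clusters need to be checked for each bridge. The bridges that remain are
the candidates. \qed
\end{proof}

\subsection{Joining many clusters at once}

The ends of every edge of $T_C$ form a listed pair, so we first replace all old
edge lengths by their new estimates. An edge {\it looks long} if its estimate
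exceeds $g+\eps$. We allow a candidate bridge between $C$ and $C'$ to be used in
two ways.
\begin{itemize}
\item It is a {\it rake of $C$} if neither the bridge nor any edge of
$T_{C\cup C'}$ lying in $[C]$ looks long. We call $C$ its {\it small} cluster.
\item It is a {\it compress} if at most two edges of $T_{C\cup C'}$ look long,
and no edge has an estimate above $3g+\eps$. Here both clusters are small.
\end{itemize}
These conditions refer to the clusters at the start of the round. They can be
checked in constant time if we count, for each cluster, the edges above the two
thresholds.

\begin{algorithm}
\caption{JoinClusters}
\begin{algorithmic}
\STATE Declare all clusters untouched and all nodes unmarked.
\FOR{each rake or compress}
\IF{its small clusters are untouched and its host endpoints are unmarked}
\STATE Subdivide its host edges and add its bridge.
\STATE Touch its two clusters.
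\STATE Mark its host endpoints and all nodes listed with any of them.
\ENDIF
\ENDFOR
\STATE Take the resulting connected components as the new clusters.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{invariants}
JoinClusters preserves Invariants 1--3.
\end{lemma}

\begin{proof}
If two candidates share a vertex or a host edge, they have host endpoints within
$20g$ of each other. The marking rule therefore ensures that the bridges used
are vertex-disjoint and have distinct host edges. They are also unobstructed.
So the new spans are disjoint, the subdivisions give the correct topologies, and
all edge lengths are known to within $O(\zeta)\le\eps$.

For Invariant 3, consider the joins in order. Subdividing an edge cannot
increase the sum in the invariant. A rake subdivides at most one edge of the
receiving component and adds only edges of length at most $g+2\eps$. A compress
joins two untouched clusters, and in their union at most two edges contribute to
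the sum, each at most $2g$. \qed
\end{proof}

\begin{lemma}\label{progress}
If there are $N\ge2$ clusters, JoinClusters performs $\Omega(N)$ joins.
\end{lemma}

\begin{proof}
Contract each span to a point. The other vertices, which we call {\it free},
have degree $3$. If $|C|\ge2$, the degree of $C$ in the contracted tree is the
number of vertices suppressed in forming $T_C$. The following configurations
give {\it sure} operations.

(a) A cluster of degree one is adjacent to another cluster. This gives a rake,
since the bridge and the relevant edges in its span are single edges of $T$.

(b) Two clusters of degree one are adjacent to the same free vertex. Their
union has degree one, and they give a compress.

(c) Every other cluster of degree one is the only such cluster at its free
neighbour. Merge it with that neighbour into a vertex of degree two. Call these
vertices, and the clusters of degree two, {\it links}. The clusters of two
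adjacent links have an unobstructed bridge of at most three edges, and their
union has degree two. Its tree has at most two edges longer than $g$ and none
longer than $3g$, so they give a compress.

After the mergers in (c), the leaves of the tree are the degree-one clusters
in (a) and (b). Let there be $L$ of them. There are fewer than $L$ vertices of
degree at least three, and the links form fewer than $2L$ maximal paths. So at
most $3L$ clusters fail to be small in some sure operation, while at least $L$
are small in one. Hence at least $N/4$ clusters are small in a sure operation,
and there are at least $N/8$ sure operations.

A sure operation is skipped only if an earlier join touched one of its small
clusters or marked one of its host endpoints. Each cluster is small in at most
two sure operations. Each join marks $O(1)$ nodes, and each node is a host
endpoint of $O(1)$ candidates. One join therefore blocks only $O(1)$ sure
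operations. \qed
\end{proof}

\subsection{Runtime analysis}

\begin{theorem}\label{upper}
Fix $0<f\le g$ with $\lambda>1$. There is $\delta=\delta(f,g)>0$ such that
Reconstruct recovers every Cavender--Farris phylogeny with edge lengths in
$[f,g]$, with probability at least $1-1/n$, from $k=\Ot(n^{2\lambda-2})$ sites.
It reads the sites in one pass, uses $\Ot(n)$ bits of memory, and runs in time
\[
\Ot(n^{2\lambda-1})+O(n^{2-\delta}).
\]
\end{theorem}

\begin{proof}
The invariants hold initially. As long as all estimates are accurate,
Lemmas~\ref{invariants} and~\ref{progress} show that they continue to hold, and
that one cluster remains after $O(\log n)$ rounds. Its tree is $T$. Each round
fails with probability $O(n^{-3})$. Calibration and Lemma~\ref{search} dominate
the cost of a round, and summing over rounds gives the stated bounds. We halt if
any of these bounds is exceeded.

Probe coefficients lie between $\Omega(1/n)$ and $n^{O(1)}$. Rounding them to
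multiples of $n^{-3}$ changes masses by $o(\zeta)$, so all arithmetic can be
done on numbers of $O(\log n)$ bits. \qed
\end{proof}

\section{The lower bound}

We now show that the term $n^{2\lambda-1}$ cannot be avoided. We first bound how
well hash queries can detect that the two sides of an edge are related at all.

\subsection{Information across an edge}

Consider the Cavender--Farris model on a forest, with independent components and
with $\rho=0$ between them. Assume that all edges have length at least $f$, and
that every taxon is a leaf whose neighbour is not a taxon. Divide the vertices
into two sides with a single edge $e$ between them. For a taxon $x$, let
\[
w(x)=\sum_{\text{taxa $y$ on the other side}}\rho(x,y)^2.
\]
Let $\mathbb P$ be the distribution of the data, and let $\mathbb Q$ be its
distribution when $e$ is deleted.

\begin{theorem}\label{cut}
Suppose an algorithm makes a bounded number of hash queries, and that on every
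run the queried taxa $x_1,x_2,\ldots$ satisfy $\sum_tw(x_t)\le B$. Then, for
every sequence length $k$, its transcript $\Pi$ of coins and answers satisfies
\[
D(\mathbb P_\Pi\,\|\,\mathbb Q_\Pi)\le\frac{B\ln2}{1-e^{-4f}}.
\]
\end{theorem}

\begin{proof}
By conditioning on the coins, we may assume that the algorithm is deterministic.
Let $\Pi_t$ be the first $t$ answers. Let $X$ and $Y$ be the sequences of the
taxa on the two sides, and let $Z$ be the sequences at all other vertices.
Superscripts denote sites, and all information quantities refer to $\mathbb P$.
We will repeatedly use the fact that each event $\{\Pi_t=\tau\}$ is an
intersection of events, each concerning the sequence of one taxon.

\smallskip\noindent{\it Reduction to one site.}
Under $\mathbb Q$, the variables $X$ and $Y$ are independent, with the same
marginals as under $\mathbb P$. The chain rule gives
\[
I(X;Y)=D(\mathbb P_\Pi\,\|\,\mathbb Q_\Pi)
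+\E\,D\bigl(\mathbb P(\cdot\mid\Pi)\,\|\,\mathbb Q(\cdot\mid\Pi)\bigr).
\]
Since $X$ and $Y$ remain independent under $\mathbb Q(\cdot\mid\Pi)$, the last
term is at least $I(X;Y\mid\Pi)$. Put $U_i=(X^{<i},Y^{>i})$. Then
\[
I(X;Y\mid\Pi)=\sum_iI(X^i;Y\mid\Pi,X^{<i})\ge\sum_iI(X^i;Y^i\mid\Pi,U_i).
\]
Given $U_i$, the sites before $i$, site $i$, and the sites after $i$ are
independent. The transcript imposes one constraint on $(X^i,X^{>i})$ and another
on $(Y^{<i},Y^i)$. So, given $\Pi$ and $U_i$, the variables
$Z^{>i},X^i,Y^i,Z^{<i}$ form a Markov chain in this order. Writing
$W_i=(U_i,Z^{<i},Z^{>i})$, we obtain
\begin{align*}
I(X^i;Y^i\mid\Pi,W_i)&\le I(X^i,Z^{>i};Y^i,Z^{<i}\mid\Pi,U_i)\\
&=I(X^i;Y^i\mid\Pi,U_i).
\end{align*}
Also, $I(X;Y)=\sum_iI(X^i;Y^i\mid W_i)$, because sites are independent.
Combining these facts and telescoping over the queries,
\begin{equation}\label{telescope}
D(\mathbb P_\Pi\,\|\,\mathbb Q_\Pi)\le\sum_t\sum_i
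\Bigl(I(X^i;Y^i\mid W_i,\Pi_{t-1})-I(X^i;Y^i\mid W_i,\Pi_t)\Bigr).
\end{equation}

\smallskip\noindent{\it One query and one site.}
Fix a history $\Pi_{t-1}=\tau$ after which the algorithm queries a taxon $x$,
and let $M$ be the answer. Suppose $x$ is on the side of $X$; the other case is
symmetric, with the order of sites reversed. Fix also $i$ and the value of
$W_i$, and write $I'$ for information under this conditioning.

Given $W_i$, the states of distinct taxa at sites other than $i$ are independent
of each other and of site $i$. Conditioning further on $\tau$ thus multiplies
the distribution of site $i$ by a product of factors, each depending on one
taxon. It also leaves $M$ dependent on site $i$ only through $\sigma^i_x$. The
contribution to~\eqref{telescope} is therefore
\[
I'(X^i;Y^i)-I'(X^i;Y^i\mid M)=I'(M;Y^i).
\]

Order the taxa on the other side, and let $K_y$ be the states at site $i$ of
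those that precede $y$. Conditioning on $K_y$ adds more single-vertex factors.
Site $i$ is then still a Markov field on the forest, and the states at the ends
of any edge $uv$ have the form required by Theorem~\ref{contraction}, with
$\theta=\rho(u,v)$. Applying that theorem along the path from $x$ to $y$ gives
\[
I'(M;\sigma^i_y\mid K_y)\le\rho(x,y)^2I'(M;\sigma^i_x\mid K_y)
\le\rho(x,y)^2I'(M;\sigma^i_x).
\]
The second inequality holds because $M$ and $K_y$ are independent given
$\sigma_x^i$. If there is no path from $x$ to $y$, the left side is zero.
Summing over $y$, we get $I'(M;Y^i)\le w(x)I'(M;\sigma^i_x)$.

Let $p$ be the neighbour of $x$. Theorem~\ref{contraction} also gives
$I'(M;Z^i)=I'(M;\sigma^i_p)\le e^{-4f}I'(M;\sigma^i_x)$. Since
$I'(M;\sigma^i_x\mid Z^i)=I'(M;\sigma^i_x)-I'(M;Z^i)$, we conclude that
\begin{equation}\label{onesite}
I'(M;Y^i)\le\frac{w(x)}{1-e^{-4f}}\,I'(M;\sigma^i_x\mid Z^i).
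\end{equation}

\smallskip\noindent{\it Summing over sites.}
Averaged over $W_i$, the last factor in~\eqref{onesite} becomes
$I(M;\sigma^i_x\mid Z,U_i,\tau)$. Given $Z$ and $\tau$, the sequences of the
taxa are independent, and $M$ is a function of the sequence $\sigma_x$. Hence
\[
\sum_iI(M;\sigma^i_x\mid Z,U_i,\tau)
=\sum_iI(M;\sigma^i_x\mid Z,\sigma_x^{<i},\tau)
=I(M;\sigma_x\mid Z,\tau)\le\ln2.
\]
So the right side of~\eqref{telescope} is at most
$\frac{\ln2}{1-e^{-4f}}\,\E\sum_tw(x_t)$. \qed
\end{proof}

By Pinsker's inequality, deleting $e$ changes the distribution of the
algorithm's output by $O(\sqrt B)$ in total variation.

\subsection{Exact reconstruction}

\begin{theorem}\label{lower}
Fix $g$ with $\lambda>1$, and let $k$ be arbitrary. Suppose an algorithm
reconstructs, with probability at least $2/3$, every Cavender--Farris phylogeny
on $n$ taxa whose edges all have length $g$. Then on some such phylogeny it
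makes $\Omega(n^{2\lambda-1})$ hash queries in expectation. In particular, its
running time is $\Omega(n^{2\lambda-1}/\log n)$, and
$k=\Omega(n^{2\lambda-2})$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\log_2n\rfloor-2$. Take four rooted binary trees with $n$ leaves
in total, all at depth at least $h$. Join their roots as the quartet $12|34$ to
form $T_1$, and as $13|24$ to form $T_2$. All edges have length $g$.

Let $q$ be the larger of the expected numbers of queries on these two trees.
Stop the algorithm if it tries to exceed $12q$ queries. By Markov's inequality,
it still succeeds on each tree with probability at least $7/12$. Its outputs on
$T_1$ and $T_2$ are thus at total variation distance at least $1/6$.

In either tree, delete in turn the edges above subtrees $1$, $2$ and $3$. Both
trees then give the same data distribution, in which the four subtrees are
independent. At each deletion, apply Theorem~\ref{cut} with the detached subtree
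as one side. Taxa on opposite sides are at least $2h$ edges apart, so
\[
w(x)\le n2^{-2\lambda h}=O(n^{1-2\lambda}).
\]
Adding the effects of the six deletions gives
$1/6\le O(\sqrt{qn^{1-2\lambda}})$, as required. The bound on $k$ follows
because $nk$ queries reveal the entire input. \qed
\end{proof}

\begin{corollary}\label{threshold}
Fix $0<f\le g$. Cavender--Farris phylogenies with edge lengths in $[f,g]$ can be
reconstructed with probability at least $2/3$ in time $O(n^{2-\delta})$, for
some $\delta>0$ and some sequence length, if and only if $g<\frac38\ln2$.
Equivalently, the mutation probability $p=(1-e^{-2g})/2$ must be less than
$(1-2^{-3/4})/2$.
\end{corollary}

\begin{proof}
The condition says that $\lambda<3/2$. Necessity follows from
Theorem~\ref{lower}. Sufficiency follows from Theorem~\ref{upper} if
$\lambda>1$. If $\lambda\le1$, first increase $g$ so that $\lambda=5/4$. \qed
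\end{proof}

Table~\ref{exponents} gives the exponents for several values of $p$.

\begin{table}
\centering
\caption{Optimal resources, with exponents rounded and logarithmic factors
omitted. The algorithm uses near-linear memory in every row.}
\label{exponents}
\begin{tabular}{|c|c|c|c|}
\hline
$p$ & sequence length & bits read & running time\\ \hline
$0.16$ & $n^{0.23}$ & $n^{1.23}$ & sub-quadratic\\ \hline
$0.18$ & $n^{0.58}$ & $n^{1.58}$ & sub-quadratic\\ \hline
$0.20$ & $n^{0.95}$ & $n^{1.95}$ & sub-quadratic\\ \hline
$(1-2^{-3/4})/2$ & $n$ & $n^2$ & $n^2$\\ \hline
$0.25$ & $n^2$ & $n^3$ & $n^3$\\ \hline
$0.30$ & $n^{3.29}$ & $n^{4.29}$ & $n^{4.29}$\\ \hline
\end{tabular}
\end{table}

\subsection{Approximate reconstruction}

Fast heuristics are usually judged by how many splits of the true tree they
recover. Theorem~\ref{cut} limits this number as well.

\begin{theorem}\label{splits}
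Fix $g$ with $\lambda>1$. There is $c>0$ such that the following holds for every
$k$ and all powers of two $n,r$ with $2\le r\le n/8$. If an algorithm makes at
most $cn(n/r)^{2\lambda-2}$ hash queries, then on some Cavender--Farris
phylogeny with all edges of length $g$, its output tree misses at least $r/4$
splits in expectation.
\end{theorem}

\begin{proof}
Join the roots of two complete binary trees, each with $n/2$ leaves, by an edge.
The result contains $r$ disjoint clades of size $n/r$. Each consists of four
complete subtrees of height $h=\log_2(n/r)-2$, which we call {\it quarters}.
Independently in each clade, pair the quarters as $12|34$ or $13|24$ with equal
probability. The two choices give incompatible splits.

Let $w_j(x)$ be the sum of $\rho(x,y)^2$ over taxa $y$ outside the quarter of
$x$ such that $x$ or $y$ lies in clade $j$. By symmetry, it does not depend on
the pairings. Each $y$ is counted for at most two clades, so
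\[
\sum_jw_j(x)\le2\sum_{i\ge h}2^i2^{-2\lambda i}=O\bigl((r/n)^{2\lambda-1}\bigr).
\]
Call $\sum_tw_j(x_t)$ the cost of clade $j$. On every run, the costs sum to
$O(cr)$.

Fix $j$ and the pairings in the other clades, and stop the algorithm just before
the cost of clade $j$ would exceed a constant $B$. Deleting the four edges above
its quarters erases the pairing, and $w_j$ bounds the weight $w$ at each
deletion. For $B$ small enough, Theorem~\ref{cut} shows that the stopped runs
under the two pairings are within total variation distance $1/4$. So the
probability of finishing without being stopped, and with the correct split, is
at most $5/8$. For $c$ small enough, at most $r/8$ clades have cost above $B$ on
any run. The expected number of correctly paired clades is therefore at most
$5r/8+r/8=3r/4$. \qed
\end{proof}

\section{Conclusions and future work}

In the Cavender--Farris model, sub-quadratic reconstruction survives the phase
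transition at mutation probability about $0.146$, and ends at a second threshold
of about $0.2027$. From that threshold on, the worst-case time is determined up
to logarithmic factors. Everywhere above the first transition, no way of hashing
individual sequences saves more than logarithmic factors, in the worst case,
over keeping an initial segment of each one.

The exact running time below the second threshold remains open in general. Our
term $n^{2-\delta}$ has a small $\delta$ and relies on fast matrix
multiplication, and we have not implemented the algorithm. A faster search among
nodes of low level would extend the range where the two bounds meet.

It would also be useful to find the threshold for random tree shapes and for
larger alphabets. Theorem~\ref{cut} applies to every tree shape, but its proof
uses a property of two-state channels. With more states, reweighting can
strengthen the correlation across an edge, and adaptive hashing might then be
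more powerful.

\begin{thebibliography}{99}

\bibitem{BGMNW} Braverman, M., Garg, A., Ma, T., Nguyen, H.L., Woodruff, D.P.:
Communication lower bounds for statistical estimation problems via a distributed
data processing inequality. In: STOC (2016)

\bibitem{BT} Brown, D.G., Truszkowski, J.: Fast phylogenetic tree reconstruction
using locality-sensitive hashing. In: WABI (2012). arXiv:1111.0379

\bibitem{QTree} Brown, D.G., Truszkowski, J.: Towards a practical $O(n\log n)$
phylogeny algorithm. In: WABI (2011)

\bibitem{CW} Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic
progressions. J. Symbolic Comput. 9 (1990)

\bibitem{Csuros} Cs\H{u}r\"os, M.: Fast recovery of evolutionary trees with
thousands of nodes. J. Comput. Biol. 9 (2002)

\bibitem{DS} Dagan, Y., Shamir, O.: Detecting correlations with little memory
and communication. In: COLT (2018)

\bibitem{DMR} Daskalakis, C., Mossel, E., Roch, S.: Evolutionary trees and the
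Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab. Theory
Related Fields 149 (2011)

\bibitem{DLZ} Devroye, L., Lugosi, G., Zwiernik, P.: Learning latent tree models
with small query complexity. arXiv:2408.15624 (2024)

\bibitem{ESSW} Erd\H{o}s, P.L., Steel, M.A., Sz\'ekely, L.A., Warnow, T.J.: A
few logs suffice to build (almost) all trees (I). Random Structures Algorithms
14 (1999)

\bibitem{EKPS} Evans, W., Kenyon, C., Peres, Y., Schulman, L.J.: Broadcasting on
trees and the Ising model. Ann. Appl. Probab. 10 (2000)

\bibitem{HLPS} Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication
complexity of estimating correlations. In: STOC (2019). arXiv:1901.09100

\bibitem{KKK} Karppa, M., Kaski, P., Kohonen, J.: A faster subquadratic
algorithm for finding outlier correlations. ACM Trans. Algorithms 14 (2018)

\bibitem{KZZ} King, V., Zhang, L., Zhou, Y.: On the complexity of distance-based
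evolutionary tree reconstruction. In: SODA (2003)

\bibitem{LCV} Liu, J., Cuff, P., Verd\'u, S.: Secret key generation with limited
interaction. IEEE Trans. Inform. Theory 63 (2017)

\bibitem{MHR} Mihaescu, R., Hill, C., Rao, S.: Fast phylogeny reconstruction
through learning of ancestral sequences. Algorithmica 66 (2013)

\bibitem{MR} Miller, G.L., Reif, J.H.: Parallel tree contraction and its
application. In: FOCS (1985)

\bibitem{Mossel} Mossel, E.: Phase transitions in phylogeny. Trans. Amer. Math.
Soc. 356 (2004)

\bibitem{Mash} Ondov, B.D., et al.: Mash: fast genome and metagenome distance
estimation using MinHash. Genome Biol. 17 (2016)

\bibitem{PR} Peres, Y., Roch, S.: Reconstruction on trees: exponential moment
bounds for linear estimators. Electron. Commun. Probab. 16 (2011)

\bibitem{FastTree} Price, M.N., Dehal, P.S., Arkin, A.P.: FastTree: computing
large minimum evolution trees with profiles instead of a distance matrix. Mol.
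Biol. Evol. 26 (2009)

\bibitem{Roch} Roch, S.: Phase transition in distance-based phylogeny
reconstruction. arXiv:1108.5781 (2011)

\bibitem{Valiant} Valiant, G.: Finding correlations in subquadratic time, with
applications to learning parities and the closest pair problem. J. ACM 62 (2015)

\bibitem{Vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge
University Press (2018)

\end{thebibliography}
\end{document}
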